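# Finest Segmentations of Recursive Program Schemes and Their Cost in Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**—A term can usually be folded at more than one set of recursion points. We determine how these sets are related for recursive program schemes without nested calls, where two schemes count as equivalent if they unfold to the same infinite tree. All schemes for a tree share a unique minimal control graph, and we compute it in polynomial time from any one of them. A tree generated by a single equation has a finest segmentation, from which all others arise by unfolding. This fails if hidden variables are forbidden. Mutual recursion cannot always be removed, and whether it can is decidable in polynomial time. The resulting schemes can be chosen of at most doubly exponential size. Such growth is unavoidable: there are equations of size $O(k)$ whose finest segmentation requires $2^{\Omega(2^k)}$ hidden variables.

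**Index Terms**—Folding, Segmentation, Hidden Variables, Recursive Program Schemes.

## I. INTRODUCTION

Folding turns a finite program term into a recursive program which generalizes it. Extending the work of Summers [2], Kitzelmann, Schmid, Mühlpfordt and Wysotzki [1] first choose recursion points, then anti-unify the resulting segments, and finally infer substitution terms. The last step may introduce *hidden variables*, which occur only inside recursive calls. It may also fail, and then the method backtracks to other recursion points. Nested calls and mutual recursion are excluded. The second restriction is regarded in [1] as syntactical, because mutual recursion can be removed without changing the computed function. A folding, however, has to preserve the tree.

We ask whether a tree determines its recursion points. If it can be folded in two ways, do both come from one finer folding, and how many hidden variables does that folding need? Throughout, schemes have no nested calls and are compared by their infinite unfoldings. The input of our algorithms is a scheme, for instance the result of some folding, and not a finite term.

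We obtain three results. First, all schemes for a tree have a common minimal control graph, which is computable in polynomial time (Theorems 1 and 2). Second, this graph gives the finest segmentation of a single equation and tells whether mutual recursion can be removed (Theorem 3). Third, the schemes which realize it may need doubly exponentially many parameters, and never need more (Theorems 2 and 4). So the finest recursion points can be found quickly even when the equation that uses them is far too large to write down.

The central problem is to decide whether two unfoldings differ only in subtrees of bounded height. Exact equality is decidable in polynomial time by a result of Sabelfeld [3]. Bounded differences were studied by Engelfriet, Maneth and Seidl [4] for removing look-ahead from top-down tree transducers. Our schemes correspond to such transducers with monadic input. In [4], bounds on the differences are computed for ultralinear bounded-erasing, for output-monadic and for depth-uniform transducers, and the general case is left open. Maneth and Seidl [5] treat further subclasses by another method. Bianchini and Puppis [6] give an effective minimization, including the number of control states, for streaming term transducers with certain restrictions on the updates. The idea of a canonical control is present in these works. Our contribution is the polynomial-time test under unrestricted copying and erasing of parameters, the doubly exponential bounds, and the consequences for segmentation. We know of no earlier result of this kind.

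Several tools are borrowed. We propagate equations backwards as in [7], using unification without occurrence check [8]. Our automata read two tapes, as in [9]. The first of our two tests resembles Choffrut's twinning property [10]. Equations are merged by anti-unification [11], much as with the difference tuples of [4].

## II. BASIC TERMINOLOGY

### A. Trees and Their Distance

Trees are finite or infinite and are labelled by a finite signature $\Sigma$. Terms are finite trees, possibly with variables. The subtree of $t$ at position $u$ is $t|_u$. A leaf has height 1.

**Disagreement.** Suppose that $s$ and $t$ carry different symbols at $u$, but the same symbols at all positions above $u$. Then $(s|_u,t|_u)$ is a *disagreement pair*. Let $\Delta(s,t)$ be the set of these pairs. Let $d(s,t)$ be the supremum of the heights of their components, with $d(t,t)=0$. We call $s$ and $t$ *commensurable*, written $s\sim t$, if $d(s,t)<\infty$.

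**Branches.** A *letter* is a pair $(f,i)$ with $1\le i\le\max(1,\operatorname{arity} f)$. The *branches* of $f(t_1,\dots,t_m)$ are the empty word $\varepsilon$ and the words $(f,i)\xi$, where $\xi$ is a branch of $t_i$. The branches of a constant $f$ are $\varepsilon$ and $(f,1)$. For an infinite word $\zeta$ of letters, let $\operatorname{len}_t(\zeta)$ be the supremum of the lengths of those prefixes of $\zeta$ which are branches of $t$. Then
$$d(s,t)=\sup_\zeta|\operatorname{len}_s(\zeta)-\operatorname{len}_t(\zeta)|,$$
where $\infty-\infty=0$. Hence $d$ satisfies the triangle inequality, and $\sim$ is an equivalence relation.

### B. Recursive Program Schemes

A *scheme* consists of equations $G(x_1,\dots,x_m)=t_G$, $m\ge0$, and a ground main program. Arguments of calls contain no calls. Each body begins with a symbol of $\Sigma$. Each body, and the main program, contains a call. Unfolding the main program forever gives an infinite tree $T$, and two schemes are *equivalent* if they generate the same tree. The *size* $N$ of a scheme is its number of symbols.

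Two different equations are *mutually recursive* if each calls the other, directly or indirectly. The *recursion points* of $G$ are the positions of $G$ in $t_G$. A parameter is *hidden* if it occurs in $t_G$, but only inside arguments of recursive calls.

### C. Control Graphs

The *spine* of $T$ is the set of positions $u$ for which $T|_u$ is infinite. Give a name $q$ to every position of the main program or of a body which lies properly above a call. The scheme then takes the form
$$q(X_q)=f(a_1,\dots,a_m),$$
where each $a_i$ is either a term over the parameters $X_q$ or a call $q'(\dots)$. In the second case we draw an edge from $q$ to $q'$ with direction $i$. The part reachable from the main program is the *control graph*. Its paths from the root are the spine positions.

Let $P_q$ be the tree generated by $q(X_q)$, with the parameters regarded as new constants, distinct for distinct $q$. If the spine position $u$ leads to $q$, then $T|_u$ arises from $P_q$ by substituting terms for the parameters. In particular $T|_u\sim P_q$.

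## III. THE SEGMENTATION PROBLEM

Commensurable infinite trees have the same root symbol and commensurable arguments. A finite tree is never commensurable with an infinite one. The following definition is therefore sound.

**Definition 1 (Minimal Control Graph)** Let $T$ be generated by a scheme. The vertices of $M(T)$ are the commensurability classes of the infinite subtrees of $T$. An edge with direction $i$ leads from the class of $S$ to the class of $S|_i$ whenever $S|_i$ is infinite. The root is the class of $T$.

The graph $M(T)$ depends only on $T$. It is the quotient of every control graph for $T$ by the relation $P_q\sim P_{q'}$. The quotient map preserves the outgoing directions of each vertex, so paths of $M(T)$ lift to the control graph.

**Definition 2 (Segmentation)** A set $U$ of positions is a *segmentation* of $T$ if $T$ is generated by one call of a single equation whose set of recursion points is $U$.

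If $U$ is a segmentation and $u\in U$, then unfolding the call at $u$ gives the segmentation $(U\setminus\{u\})\cup uU$. Our problem is to describe all segmentations of $T$ and, more generally, the ways in which $T$ can be divided among several equations.

## IV. A SIMPLE EXAMPLE

Consider the list $\mathsf g(t_0,\mathsf g(t_1,\dots))$ with $t_i=\mathsf f^{\lfloor i/2\rfloor}(\mathsf c)$. It is generated by $G_2(\mathsf c)$ and by $G_3(\mathsf c,\mathsf c)$, where
$$G_2(x)=\mathsf g(x,\mathsf g(x,G_2(\mathsf f x))),\qquad G_3(x,y)=\mathsf g(x,\mathsf g(y,\mathsf g(\mathsf f x,G_3(\mathsf f y,\mathsf{ff}x)))).$$
These equations have periods 2 and 3 and no hidden variables. An equation of period 1 without hidden variables can use at most one parameter. The heights of $t_1,t_2,\dots$ would then form an arithmetic progression, which they do not. With a hidden variable $y$, period 1 is possible:
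$$G_1(x,y)=\mathsf g(x,G_1(y,\mathsf f x)).$$

Hidden variables can also remove mutual recursion. The equations
$$A(x)=\mathsf h(x,A(\mathsf f x),B(\mathsf f x)),\qquad B(x)=\mathsf h(x,A(x),B(x))$$
are replaced by $G(x,y)=\mathsf h(x,G(y,\mathsf f y),G(y,y))$, with $A(x)=G(x,\mathsf fx)$ and $B(x)=G(x,x)$. On the other hand, take
$$A(x)=\mathsf h(x,A(\mathsf f x),B(x)),\qquad B(x)=\mathsf h(x,B(x),A(x)).$$
Here $A(\mathsf c)\not\sim B(\mathsf c)$, and the minimal control graph is strongly connected with two disjoint loops. Theorem 3 will show that this mutual recursion cannot be removed.

## V. DECIDING COMMENSURABILITY

### A. Tables and Runs

A *substitution system* is a finite directed graph whose vertices are called *types*. Each type $z$ has its own variables $X_z$. Each edge $e:z\to z'$ carries a substitution $\sigma_e$ from $X_z$ to terms over $X_{z'}$. One type $\iota$ has no variables and no outgoing edges, and is reachable from every type.

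A *history* of type $z$ is a path $h$ from $z$ to $\iota$. Applying its substitutions in order turns a term $t$ of type $z$ into a ground term $th$. We write $s\approx t$ if $\sup_h d(sh,th)<\infty$. Given a system and a list of *goals* $(s,t)$, we have to decide whether $s\approx t$ for all goals.

**Tables.** A *table* of type $z$ is a function $F(h,\zeta)\in\mathbb N$, where $h$ is a history of type $z$ and $\zeta$ is an infinite word of letters. The table of a term is $[\![t]\!](h,\zeta)=\operatorname{len}_{th}(\zeta)$. For tables of the same type, put $d(F,F')=\sup|F-F'|$, and write $F\approx F'$ if this is finite. Paths $v$ and words $\xi$ act on tables by
$$(Fv)(h,\zeta)=F(vh,\zeta),\qquad (F\xi)(h,\zeta)=\max(0,F(h,\xi\zeta)-|\xi|).$$
The two actions commute, and neither increases distances.

**Runs.** The *nodes* are the variables, the subterms of the goals and of the terms $\sigma_e(x)$, and one *empty node* of each type, whose table is 0. They are the states of an automaton which reads a history on one tape and letters on another:

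- A variable $x$ reads an edge $e$ and moves to $\sigma_e(x)$.
- An empty node reads an edge and moves to the empty node of the next type.
- A node $f(t_1,\dots,t_m)$ reads a letter. It moves to $t_i$ if the letter is $(f,i)$ and $m>0$, and to the empty node otherwise.

Let $n\ge2$ bound both the size of the input and the number of nodes. At most $n$ letters are read between two edges. The value $[\![p]\!](h,\zeta)$ is the number of letters read from $p$ on $(h,\zeta)$, or one less. We write $p\xrightarrow{v,\xi}p'$ for a run which reads $v$ and $\xi$. Such a run gives $[\![p]\!]v\xi=[\![p']\!]$.

A cycle $p\xrightarrow{u,c}p$ is *productive* if $c\ne\varepsilon$. In that case
$$[\![p]\!](u^mh,c^\omega)\ge m|c|\quad\text{for all }m\text{ and }h.\tag{1}$$
A term is *bounded* if its table is bounded. A node is bounded exactly if it reaches no productive cycle, and then its runs read at most $n$ letters. A term is bounded exactly if its variables are. So boundedness is decidable in polynomial time.

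### B. Propagating the Goals

A congruence $\equiv$ on the terms of one type is *admissible* if

- the bounded terms form one class, denoted by 0, and
- for unbounded terms, $f(\vec s)\equiv f'(\vec t)$ implies $f=f'$ and $s_i\equiv t_i$ for all $i$.

A family of admissible congruences, one for each type, is *closed* if $s\equiv t$ implies $s\sigma_e\equiv t\sigma_e$. The relation $\approx$ is such a family. A *definition* of an unbounded variable is a non-variable term equivalent to it. A set of terms is a *base* if it contains all variables, is closed under subterms, and contains a definition of every variable that has one.

**Lemma 1 (Propagation)** In polynomial time one can either refute the goals or compute the least closed family $\equiv$ containing them. The family is given by its restriction to a base $R$ which contains all nonempty nodes and has polynomially many members.

*Proof:* Terms are stored with shared subterms. We need two observations.

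(i) The least admissible congruence containing finitely many equations can be computed in polynomial time, if it exists. Take a finite subterm-closed set which contains the variables and the equations. Close the equations on this set under the rules for equivalence, congruence and admissibility. Fail if a bounded term is identified with an unbounded one, or if two unbounded non-variable terms with different root symbols are identified. Otherwise the classes form a partial algebra, in which we put $f(0,\dots,0)=0$. Adjoin all missing values freely. The kernel of evaluation in the resulting algebra is admissible. It is least because every step was forced. The finite set we started from is a base for it.

(ii) An admissible congruence $\equiv$ is generated by its restriction to any base, together with all pairs of bounded terms. Let $\cong$ be the congruence so generated. If $t\equiv r$ with $r$ in the base, then $t\cong r$ by induction on $t$. This is clear if $t$ is bounded or a variable. Otherwise $t=f(\vec t)$, and $r$ or a definition of $r$ in the base has the form $f(\vec r)$ with $t_i\equiv r_i$. For arbitrary $s\equiv t$, either both terms are bounded, or one is a variable and the previous case applies, or we decompose both and use induction.

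Now let $R$ be the set of nonempty nodes, and apply (i) to the goals. While there are $s\equiv t$ in $R$ and an edge $e$ with $s\sigma_e\not\equiv t\sigma_e$, add this equation by (i). For each variable which thereby obtains its first definition, add one definition and its subterms to $R$. Discard the other new terms. By (ii), no information is lost.

A new definition can be chosen in $R$ or among the subterms of $s\sigma_e$ and $t\sigma_e$. So it has at most $n$ more distinct subterms than some earlier member of $R$. At most $n$ definitions are ever added, and hence $|R|=O(n^3)$. By (ii), every round adds a definition or merges two classes of $R$. The number of rounds is therefore polynomial, and the final family is closed.

Every closed family containing the goals contains all the equations we added. This proves minimality. Applied to $\approx$, it also shows that a failure refutes the goals. ∎

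If the goals hold, then $\equiv$ is contained in $\approx$. The converse direction needs more work, because propagation does not distinguish $\mathsf f^m(\mathsf c)$ from $\mathsf f^{2m}(\mathsf c)$.

### C. Two Tests

**Classes.** Let $[t]$ be the class of $t$, and give empty nodes the class 0. Edges act on classes by $[t]e=[t\sigma_e]$. For an unbounded term $f(\vec t)$, the letter $(f,i)$ maps $[f(\vec t)]$ to $[t_i]$, and all letters with another symbol map it to 0. Letters fix 0, and they are undefined on nonzero classes consisting only of variables.

If $\kappa\xi$ is defined, then $(\kappa e)\xi$ is defined and equals $(\kappa\xi)e$. In any sequence of actions we may therefore apply the edges first. In particular, $p\xrightarrow{v,\xi}p'$ implies $[p]v\xi=[p']$.

Let $\nu$ be the number of classes which meet $R$ or are 0. These classes are closed under letters. The *core* consists of the nonzero classes reachable by letters from a nonempty cycle of letters. Following such a cycle, a representative term shrinks until it is a variable. So all core classes meet $R$. Edges map cycles of letters to cycles of letters, so the core together with the classes 0 is closed under both actions. A *component* is a strongly connected component of the core under the two actions.

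A pair $(y,x)$ of variables is *aligned* if $[y]\pi=[x]\ne0$ for some word $\pi$.

**Test 1 (Silence).** No aligned pair $(y,x)$ has cycles $y\xrightarrow{u,\varepsilon}y$ and $x\xrightarrow{u,c}x$ with $c\neq\varepsilon$.

This is checked by a search for cycles in the product of two copies of the automaton.

**Clocks.** Call a component $\mathcal S$ *active* if some variable $x_0$ with $[x_0]\in\mathcal S$ lies on a productive cycle. Fix such a cycle $x_0\xrightarrow{v_0,c_0}x_0$ with $|v_0|\le2n$. The *clock* of $\mathcal S$ is the automaton started in $x_0$, with the fixed edge tape $v_0^\omega$.

A clock state consists of a node and a position in $v_0$, so there are at most $2n^2$ states. Let $\tau_0$ be the initial one. Given a letter, the clock reads edges until it can read a letter, and then reads the given one. It is *stuck* if it reads edges forever. The *cost* of a word is the number of edges consumed while reading it. If the clock reads $\xi$ from some state, then
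$$|\xi|/n-1\le\operatorname{cost}(\xi)\le2n^2|\xi|.\tag{2}$$

A pair $(\kappa,\tau)$ of a class and a clock state is *compatible* if it is reachable from $([x_0],\tau_0)$ by moves which keep the class in $\mathcal S$. Here an edge acts only on the class, and a letter acts on both entries.

The *rate graph* of $\mathcal S$ has the vertices $(y,\tau,x,\tau')$ for which $(y,x)$ is aligned and both $([y],\tau)$ and $([x],\tau')$ are compatible. Runs $y\xrightarrow{e,c}y_1$ and $x\xrightarrow{e,c'}x_1$ on one edge $e$ give an arc to $(y_1,\tau c,x_1,\tau'c')$, provided that this is a vertex. The weight of the arc is the cost of $c'$ from $\tau'$ minus the cost of $c$ from $\tau$.

**Test 2 (Rates).** For every active component $\mathcal S$:

(a) if $(\kappa,\tau)$ is compatible and a letter maps $\kappa$ into $\mathcal S$, then the clock is not stuck on this letter in state $\tau$;

(b) the rate graph has no cycle of positive weight.

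All these graphs have polynomial size, so both tests take polynomial time. The rate graph ignores whether the two runs read the same letters. This is what keeps it small, and we must show that the test is nevertheless necessary.

### D. The Tests Are Necessary

A table $F$ is *tame* if the tables $Fv$, over all paths $v$, fall into finitely many $\approx$-classes. Both actions preserve tameness. Let $w$ be a closed path or a word of letters. We call $w$ *recurrent* at $F$ if $Fw^r\approx F$ for some $r\ge1$. The sequence $d(F,Fw^{rm})$ is then finite and subadditive in $m$, so the *translation length*
$$\ell_F(w)=\lim_{m\to\infty}\frac{d(F,Fw^{rm})}{rm}$$
exists and is finite. It depends neither on $r$ nor on the choice of $F$ within its $\approx$-class. Moreover $\ell_F(w^i)=i\,\ell_F(w)$.

**Lemma 2 (Translation Lengths)** Let $F$ be tame.

(a) If $Fv\xi\approx F$, then $v$ and $\xi$ are recurrent at $F$.

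(b) If $Fv\xi=F$, then $\ell_F(v)=\ell_F(\xi)$.

(c) Let one of $w,w'$ be a path and the other a word. If $w$ is recurrent at $F$, and $Fw'v\xi\approx F$ for some $v,\xi$, then $w$ is recurrent at $Fw'$ and $\ell_{Fw'}(w)=\ell_F(w)$.

*Proof:* (a) By tameness, $Fv^r\approx Fv^{2r}$ for some $r\ge1$. Since $Fv^r\xi^r\approx F$, we get
$$Fv^r\approx Fv^{2r}\xi^r\approx Fv^r\xi^r\approx F.$$
Then also $F\xi^r\approx Fv^r\xi^r\approx F$.

(b) We have $d(F,F\xi^m)=d(Fv^m\xi^m,F\xi^m)\le d(Fv^m,F)$. The reverse inequality follows in the same way.

(c) The action of $w'$ commutes with $w$ and does not increase distances. So $w$ is recurrent at $Fw'$, and $\ell_{Fw'}(w)\le\ell_F(w)$. By (a), $w'$ has an extension $w'w''$ on its own tape with $Fw'w''\approx F$. Applying the same inequality to $w''$ gives equality. ∎

**Lemma 3 (Necessity)** If the goals hold, both tests succeed.

*Proof:* Equivalent terms now have tables at finite distance. In particular, terms whose class lies in the core have tame tables. Below, $h$ is a fixed history of the appropriate type.

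*Test 1.* Suppose that the forbidden cycles exist. Then $([\![y]\!]\pi)(u^mh,c^\omega)$ is independent of $m$, while $[\![x]\!](u^mh,c^\omega)\ge m$ by (1). This contradicts $[\![y]\!]\pi\approx[\![x]\!]$.

*Test 2(a).* Put $F=[\![x_0]\!]$. We must show that the clock reads $\xi$ from $\tau_0$ whenever $[x_0]v\xi\in\mathcal S$. By strong connectivity, $Fvv'\xi\xi'\approx F$ for some $v',\xi'$. By Lemma 2(a), $\xi$ is a prefix of a word $w$ with $Fw\approx F$. By (1), $F(v_0^mh,wc_0^\omega)$ tends to infinity with $m$. So the run from $x_0$ on $(v_0^\omega,wc_0^\omega)$ reads infinitely many letters. In particular it reads $\xi$.

*Test 2(b).* By (1), $d(F,Fc_0^m)\ge m$. Hence $\ell_F(v_0)=\ell_F(c_0)>0$ by Lemma 2(b). Let $([y],\tau)$ be compatible, let $y\xrightarrow{u,c}y$, and let the clock read $c$ from $\tau$ back to $\tau$ at cost $\gamma$. We claim that
$$\ell_{[\![y]\!]}(u)=\frac{\gamma}{|v_0|}\,\ell_F(v_0).\tag{3}$$
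If $c=\varepsilon$, both sides vanish. Otherwise $\gamma=i|v_0|$ with $i\ge1$. Write $[y]=[x_0]v\xi$ and $\tau=\tau_0\xi$. By Lemma 2(a), we can choose $K$ so that $Fv_0^K\approx F$ and $K|v_0|$ is at least the cost of $\xi$. Put $H=Fv_0^K\xi$.

The clock is in the same state after $\xi$ and after $\xi c$, and it consumes $i|v_0|$ edges in between. Completing both edge sequences to powers of $v_0$ gives $Hv_0^ic=H$. Also $H\approx F\xi$ and $Hv\approx[\![y]\!]$. Strong connectivity gives $v',\xi'$ with $[\![y]\!]v'\xi'\approx F$, so Lemma 2(c) applies to the passage from $F$ to $F\xi$ and to that from $H$ to $Hv$. Using parts (b) and (c) alternately, we obtain
$$\ell_{[\![y]\!]}(u)=\ell_{[\![y]\!]}(c)=\ell_H(c)=i\,\ell_H(v_0)=i\,\ell_F(v_0).$$
This proves (3).

Now take a cycle of the rate graph at $(y,\tau,x,\tau')$ which reads the path $u$. We have $[\![x]\!]\approx[\![y]\!]\pi$, and both classes lie in $\mathcal S$. So $\ell_{[\![x]\!]}(u)=\ell_{[\![y]\!]}(u)$ by Lemma 2(c). By (3), the two costs are equal, and the cycle has weight 0. ∎

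### E. The Tests Are Sufficient

**Lemma 4 (Sufficiency)** If propagation and both tests succeed, then $d([\![s]\!],[\![t]\!])\le2^{n^{O(1)}}$ for every goal $(s,t)$.

*Proof:* Run the automaton from $s$ and from $t$ on the same input $(h,\zeta)$. At *time* $j$, each run has read $j$ edges and then as many letters as it can, so it rests at a variable or an empty node. It suffices to bound the difference between the numbers of letters read. This difference is at most $n$ at time 0 and changes by at most $n$ per step.

Consider a maximal time interval in which the same run, the *leader*, is strictly ahead. Let $x$ be its current node and $y$ that of the *follower*. Let $\pi$ be the word which only the leader has read so far. Initially $|\pi|\le n$. Since $s\equiv t$, we always have $[y]\pi=[x]$.

Assign to each class a *level*: zero, a component, or "nonzero and outside the core". A run never returns to a level which it has left. The interval therefore splits into $O(\nu)$ periods in which both levels are constant. Let $\pi_0$ be the value of $\pi$ at the start of a period. We show that throughout the period
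$$|\pi|\le(11n^{10}+\nu)\,|\pi_0|.\tag{4}$$

*Case 1: the leader has level zero.* It reads at most $n$ further letters.

*Case 2: the leader is nonzero and outside the core.* The classes along $\pi$ are pairwise distinct, so $|\pi|\le\nu$.

*Case 3: the leader is in a component $\mathcal S$, and the follower is not in $\mathcal S$.* The follower reads fewer than $|\pi_0|$ letters during the period. Otherwise its class would be reachable from the leader's initial class and would reach the leader's current class, and so it would lie in $\mathcal S$.

Consider consecutive steps in which the follower reads no letter. The leader reads letters in at most $n^2$ of them, since otherwise two such steps start from the same aligned pair and violate Test 1. Altogether the leader reads at most $2n^3|\pi_0|$ letters.

*Case 4: both runs are in $\mathcal S$.* If $\mathcal S$ is not active, the leader reads at most $n$ letters. Otherwise choose a clock state compatible with the follower's initial class. It exists by Test 2(a) and strong connectivity. Let the clock read $\zeta$ from this state, beginning at the follower's position. By Test 2(a), it reads at least as far as the leader does during the period.

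Attach to each run the state of this one clock at that run's position in $\zeta$. The period then traces a path in the rate graph. The weight of this path telescopes to $\operatorname{cost}(\pi)-\operatorname{cost}(\pi_0)$. The rate graph has at most $4n^6$ vertices, its arcs have weight at most $2n^3$, and it has no positive cycle. Hence $\operatorname{cost}(\pi)\le\operatorname{cost}(\pi_0)+8n^9$, and (2) gives (4).

Between two periods, $|\pi|$ grows by at most $n$. As $\nu$ is polynomial in $n$, the lemma follows. ∎

**Theorem 1 (Commensurability Theorem)** For vertices $q,q'$ of the control graph of a scheme of size $N$, it is decidable in polynomial time whether $P_q\sim P_{q'}$. If so, then $d(P_q,P_{q'})\le D$, where $D=2^{N^{O(1)}}$. In particular, $M(T)$ is computable in polynomial time.

*Proof:* Explore the pairs of vertices reachable from $(q,q')$ by equal sequences of directions. If the two members of some pair differ in their symbol or in their outgoing directions, then $P_q\not\sim P_{q'}$.

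Otherwise take these pairs as types. The variables of a pair are disjoint copies of its two parameter lists. Reverse each step between pairs, and label it with the arguments of the two calls. Add an edge from $(q,q')$ to $\iota$ which replaces the parameters by their constants. For each type, the corresponding arguments $a_i,a_i'$ which are not calls form a goal.

Histories correspond to spine positions. So $d(P_q,P_{q'})$ is the largest distance between the two tables of a goal. The system has polynomial size, and Lemmas 1, 3 and 4 apply. ∎

## VI. INDUCING SCHEMES FROM THE MINIMAL CONTROL GRAPH

### A. Merging Equations

**Method.** We anti-unify the infinite trees $P_q$ within each commensurability class. The variables of the result become the parameters of one equation. The following pebbling argument limits their number.

**Lemma 5 (Narrow Subtrees)** A subtree $t$ of $P_q$ of height at most $D$ has at most $(D+1)^{2N}$ distinct subtrees other than parameters.

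*Proof:* Following the spine, we can build $t$ from the parameters by creating one node at a time, while holding at most $2N$ nodes. Discard the nodes not used in $t$. Call a node *live* from its creation until the creation of its last parent, and let the root stay live. At most $2N$ nodes are live at once.

We claim that a block of consecutively created nodes, at most $m$ of which are live at once, has length at most $(D+1)^m-1$. This is clear for $m=0$. For $m>0$, take the first node, its last parent, the last parent of that node, and so on within the block. Heights increase along this chain, so it has at most $D$ members. One of them is live at every moment of the block. The other nodes thus form at most $D$ blocks with bound $m-1$. The total length is at most $D(D+1)^{m-1}\le(D+1)^m-1$. ∎

A *feedback set* of a graph is a set of vertices which meets every cycle.

**Theorem 2 (Realization Theorem)** Let a scheme of size $N$ generate $T$, and let $\Phi$ be a feedback set of $M(T)$. There is an equivalent scheme of size $2^{2^{N^{O(1)}}}$ with one equation for each $\mu\in\Phi$. This equation is called exactly at the spine positions of class $\mu$.

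*Proof:* Define the anti-unifier of a family of trees as follows. If all members have the same root symbol $f\in\Sigma$, it is $f$ applied to the anti-unifiers of the families of arguments. Otherwise it is a variable, named by the family itself. If the members are instances $P\theta_j$ of one tree $P$, their anti-unifier is $P\sigma$, where $\sigma(x)$ is the anti-unifier of the family $(\theta_j(x))_j$.

Regard a vertex $\mu$ of $M(T)$ as a set of vertices of the given control graph. Let $P_\mu$ be the anti-unifier of $(P_q)_{q\in\mu}$. A variable of $P_\mu$ is a tuple of at most $N$ trees. Each of them is a parameter or a component of a disagreement pair, so it has height at most $D$ by Theorem 1. By Lemma 5, each has a shared representation of size $2^{N^{O(1)}}$. The set $X_\mu$ of variables of $P_\mu$ is therefore finite and at most doubly exponential in $N$.

All $P_q$ with $q\in\mu$ have the same root symbol. If their $i$th arguments are finite, then $P_\mu|_i$ is a term over $X_\mu$. Otherwise an edge with direction $i$ leads to some vertex $\mu'$. Each $P_q|_i$ is then an instance of $P_{\mu'}$ by terms of height at most $D+N$. Hence $P_\mu|_i=P_{\mu'}\sigma$, where $\sigma$ maps $X_{\mu'}$ to terms over $X_\mu$ of height at most $D+N$.

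These identities form a system of equations which generates the trees $P_\mu$ and has control graph $M(T)$. The tree $T$ is an instance of $P_\mu$ for the root $\mu$, which gives the main program.

Finally, unfold all calls of equations outside $\Phi$. This stops after at most $N$ levels, because the vertices outside $\Phi$ span no cycle. Heights stay singly exponential, so the size stays doubly exponential. ∎

### B. Segmentations and Mutual Recursion

**Theorem 3 (Structure Theorem)** Let $T$ be given by a scheme.

(a) If $T$ has a segmentation, then it has a unique segmentation $W$ with the following property. The segmentations of $T$ are exactly the sets obtained from $W$ by finitely many replacements of a point $u$ by $uW$. The set $W$ consists of the paths in $M(T)$ from the root to their first return to the root.

(b) $T$ is generated by a scheme without mutual recursion if and only if every strongly connected component of $M(T)$ has a vertex lying on all cycles of that component. This is decidable in polynomial time.

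(c) The least number of equations in a scheme for $T$ is the least size of a feedback set of $M(T)$. Deciding whether a given number of equations suffices is NP-complete.

*Proof:* A cycle of $M(T)$ lifts to an infinite path in any control graph for $T$. This path passes through roots of bodies infinitely often. So the classes of these roots form a feedback set.

(a) Let $U$ be a segmentation. By the remark just made, the root of $M(T)$ alone is a feedback set. So $W$ is finite, and it is a segmentation by Theorem 2. The spine positions in the class of the root are the products of words of $W$. Hence every point of $U$ is such a product.

The set $U$ is finite, none of its points is a prefix of another, and every infinite product of words of $W$ has a prefix in $U$. So $U$ is the set of leaves of a finite tree in which each inner node $u$ has the children $uW$. Conversely, every such set arises by unfolding the equation for $W$. Replacements increase the total length of the points, so $W$ is unique.

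(b) If the condition holds, choose such a vertex in each strongly connected component which contains a cycle, and apply Theorem 2. Equations belonging to different components are not mutually recursive.

Conversely, take a scheme without mutual recursion and a strongly connected component $C$ of $M(T)$ which contains a cycle. Consider the vertices and edges of the control graph which lie over $C$, and let $C'$ be a terminal strongly connected component of this subgraph. Paths in $C$ lift within $C'$, so $C'$ maps onto $C$.

As there is no mutual recursion, $C'$ lies within one body, and the root $q$ of this body lies on all cycles of $C'$. Any cycle of $C$, repeated forever, lifts to an infinite path in $C'$. This path meets $q$. So the class of $q$ lies on every cycle of $C$. By Theorem 1, the condition can be checked in polynomial time.

(c) The formula follows from the opening remark and Theorem 2. With Theorem 1 it gives membership in NP. For hardness we reduce from the feedback vertex set problem [12]. Given a directed graph on $1,\dots,m$, take distinct symbols $f,f_0,\dots,f_m$ and the equations
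$$G_0=f_0(G_0),\qquad G_i=f_i(G_0,G_{j_1},\dots,G_{j_r}),$$
where $j_1,\dots,j_r$ are the successors of $i$. With the main program $f(G_1,\dots,G_m)$, the least feedback set of $M(T)$ is larger by one than that of the given graph. ∎

For linear recursion, part (a) says that a tree which can be folded with two periods can be folded with their greatest common divisor. By Section IV, this depends on hidden variables.

## VII. THE COST IN HIDDEN VARIABLES

**Method.** We construct two trees which differ by one step near the root. The offset between them can be doubled $k$ times, but no more. A window of length about $2^k$ then becomes visible in their disagreement pairs.

Take parameters $x_0,\dots,x_{k+1}$, and read $x_{k+2}$ as $x_{k+1}$. Let $E$ be the substitution $x_j\mapsto\mathsf f(x_j,x_{j+1})$. There are two updates, $a$ and $b$. In *phase* $j$, update $a$ has *slope* 1 if $j$ is even and slope 2 if $j$ is odd. For $b$ it is the other way round. An update replaces each $x_j$ by $x_jE^s$, where $s$ is its slope in phase $j$.

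We write $\vec xa$ and $\vec xb$ for the updated argument lists, which have size $O(k)$. For $w\in\{a,b\}^*$, let $x_j(w)$ be the value of $x_j$ after the updates $w$, starting from the constant $\mathsf c$ in every parameter. The *weight* of $w$ in phase $j$ is the sum of its slopes. It is the depth of the leftmost leaf of $x_j(w)$.

**Lemma 6 (Amplification)**

(a) $d(x_0(w),x_0(wa))\le2^{k+2}$ for all $w$.

(b) Let $p\in\{\varepsilon,a\}$. There is a set of words $w$, all of even length $O(2^k)$, for which the sets $\Delta(x_0(w),x_0(pwa))$ together contain at least $2^{\lfloor2^k/3\rfloor}$ pairs.

*Proof:* (a) Let $x_j^r$ be the value of $x_jE^r$ after $w$, so that $x_0(wa)=x_0^1$. We show by induction on $w$ that $d(x_j^0,x_j^1)\le D_j=2^{k+2-j}$ for all $j$. For the empty word the distance is 2.

The induction hypothesis gives $d(x_j^r,x_j^{r+1})\le D_j$ for all $r$, because $x_jE^r$ contains only parameters with index at least $j$. Let the next update have slope $s$ in phase $j\le k$, and hence slope $3-s$ in phase $j+1$. The two trees to be compared after this update are
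$$\mathsf f(x_j^{s-1},x_{j+1}^{s-1})\quad\text{and}\quad\mathsf f(x_j^{s},x_{j+1}^{3-s}).$$
The left arguments have distance at most $D_j$. The right arguments have distance at most $2D_{j+1}=D_j$. For $j=k+1$, the right arguments equal the left ones.

(b) Put $\Pi_j(w;r)=(x_j(w),x_j(pwr))$. Say that one pair *contains* another if the second consists of the subtrees of the first at a common position, with only the symbol $\mathsf f$ above it. Let $\alpha_j$ be the update with slope 1 in phase $j$. We use two rules.

1. If $r$ and $r'$ have the same weight $m$ in phase $j$, then $\Pi_j(wr';r)$ contains $\Pi_j(w;r')$. To see this, descend $m$ times to the left.
2. $\Pi_j(w\alpha_j;\alpha_j^m)$ contains $\Pi_{j+1}(w;\alpha_j^m)$. To see this, descend once to the right.

In phase $j+1$, the words $\alpha_j^m$ and $\alpha_{j+1}^{2m}$ have the same weight. By the two rules,
$$\Pi_j(w\alpha_{j+1}^{2m}\alpha_j;\alpha_j^m)\quad\text{contains}\quad\Pi_{j+1}(w;\alpha_{j+1}^{2m}).$$
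Let $u$ be any word of weight $2^k$ in phase $k$. Using the last statement $k$ times, and then rule 1, we find a word $w$ of length $O(2^k)$ such that $\Pi_0(w;a)$ contains
$$\Pi_k(\varepsilon;u)=(\mathsf c,x_k(pu)).$$
This is a disagreement pair. By rule 1 we may append $a$ to $w$, so $|w|$ can be made even.

Let $u$ consist of $\lfloor2^k/3\rfloor$ blocks $ab$ or $ba$, followed by $2^k\bmod3$ copies of $\alpha_k$. It remains to see that $x_k(pu)$ determines $u$. Each block has weight 3 in every phase. So the value of $x_k$ after the $i$th block is found at a known position on the leftmost branch. Consider its right argument. The leftmost leaf of that argument has depth $L+1$ if the block ends in $\alpha_k$, and depth $L+3$ otherwise. Here $L$ is the weight of $p$ in phase $k+1$, plus $3(i-1)$. Thus every block is determined. ∎

**Theorem 4 (Cost Theorem)** For every $k$ there are

(a) a single equation of size $O(k)$ such that every equation realizing the finest segmentation of its tree has $2^{\Omega(2^k)}$ hidden variables;

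(b) a scheme of size $O(k)$ from which mutual recursion can be removed, but only by using an equation with $2^{\Omega(2^k)}$ parameters.

*Proof:* We begin with a counting argument. Suppose that $T_0=P_q\beta_0$ and $T_1=P_q\beta_1$ for a vertex $q$ of some scheme, where $\beta_0,\beta_1$ substitute terms. Suppose also that, for each $w$ in Lemma 6(b), these trees carry $x_0(w)$ and $x_0(pwa)$ at some common child $o$ of a spine position.

Then $o$ is a position of $P_q$. The set $\Delta(x_0(w),x_0(pwa))$ is the union of the sets $\Delta(\beta_0(x),\beta_1(x))$ over the parameters $x$ in $P_q|_o$. It has $2^{O(k)}$ members, because both terms have $O(k2^k)$ distinct subterms. Each parameter involved therefore accounts for only $2^{O(k)}$ pairs. By Lemma 6(b), $2^{\Omega(2^k)}$ parameters occur in $P_q$.

(a) Take
$$H(\vec x)=\mathsf h(x_0,K(\vec xa),K(\vec xb)),\qquad K(\vec x)=\mathsf h(\mathsf f(x_0,x_1),H(\vec xa),H(\vec xb)),$$
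and unfold $K$ in the body of $H$. This gives one equation of size $O(k)$ with four recursion points. Let $T=H(\vec{\mathsf c})$. By Lemma 6(a), $H(\vec{\mathsf c})\sim K(\vec{\mathsf c})$. So $M(T)$ has one vertex, and the finest segmentation is $\{2,3\}$.

An equation with these recursion points generates both $T$ and $T|_2=K(\vec{\mathsf c}a)$. Identify $a,b$ with the directions $2,3$. At the first child of a spine position $w$ of even length, the two trees carry $x_0(w)$ and $x_0(awa)$. The counting argument applies with $p=a$. The first argument in the body has the instance $\mathsf c$, so it contains at most one parameter. All other parameters occurring in the body are hidden.

(b) Take the main program $Q_0$ and the equations
$$Q_0=\mathsf g(Q_0,Q_1,A(\vec{\mathsf c})),\qquad Q_1=\mathsf g(Q_1,Q_0,B(\vec{\mathsf c})),$$
$$A(\vec x)=\mathsf h(x_0,A(\vec xa),A(\vec xb)),\qquad B(\vec x)=\mathsf h(\mathsf f(x_0,x_1),B(\vec xa),B(\vec xb)).$$
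Lemma 6(a) gives $A(\vec{\mathsf c})\sim B(\vec{\mathsf c})$, and hence $Q_0\sim Q_1$. So $M(T)$ has two vertices, which lie in different strongly connected components. By Theorem 3(b), the mutual recursion can be removed.

Take any equivalent scheme without mutual recursion. Restrict its control graph to the part reachable from the root by the directions 1 and 2, keeping only these directions. A terminal strongly connected component of this graph has a vertex $q$ on all its cycles, namely the root of a body.

The first returns from $q$ to $q$ form a finite set of words, and every infinite word over $\{1,2\}$ has a prefix in this set. A longest of these words remains in the set when its last direction is changed. From a position belonging to $q$, one of these two words leads to the subtree $Q_0$ and the other to $Q_1$. So both trees are instances of $P_q$. The counting argument applies below direction 3, with $p=\varepsilon$. ∎

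## VIII. CONCLUSION

For schemes without nested calls, the infinite unfolding determines where recursion can take place. Any one scheme yields the minimal control graph in polynomial time. From it one reads off the finest segmentation of a single equation and whether mutual recursion is needed. Hidden variables make this canonical form possible, and in the worst case doubly exponentially many of them are required. A folding method can therefore pay heavily for preferring the shortest recursion points, even when a slightly coarser segmentation admits a small equation. We have not determined how deep a finite initial program must be to reveal the finest segmentation, or what remains true for nested calls.
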